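# Boundedly Rational Inductive Agents Robustly Escape Nash Equilibrium If and Only If Infinitely-Often Key Agreement Exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundedly rational inductive agents (BRIAs) of Oesterheld, Demski and Conitzer care only about the current round, yet two of them can cooperate in the Prisoner's Dilemma. The known construction gives them a shared coin that none of their hypotheses can predict. We ask what independent agents can achieve when their hypotheses hear all communication and may outcompute the agents' own algorithms. We prove a dichotomy. If key agreement exists, efficient BRIAs can converge to any strictly individually rational outcome, whichever efficient hypotheses they are given. If key agreement does not exist even on infinitely many input lengths, then there are hypothesis classes of barely superpolynomial complexity, and a schedule of deliberation times, under which *any* two polynomial-time learners that satisfy the BRIA criterion converge almost surely to the convex hull of the Nash equilibria. Thus robust superrational cooperation is equivalent to a basic primitive of public-key cryptography. For agents whose choices do not consult their hypotheses and which converge at a polynomial rate, we prove that key agreement is necessary already against polynomial-size hypotheses in the usual time model.

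## 1 Introduction

Oesterheld, Demski and Conitzer [1] propose a standard of rationality that needs neither logical omniscience nor counterfactual rewards. Hypotheses recommend actions and promise rewards. An agent may keep overruling a hypothesis only if tests show that the hypothesis breaks its promises. A main purpose of the theory is to describe agents who reason about one another.

Their folk theorem says that two BRIAs can converge to approximately any strictly individually rational outcome. This includes mutual cooperation in the Prisoner's Dilemma, and so it gives a formal model of Hofstadter's superrationality [2]. However, the two agents are handed a common secret. That secret can be replaced by a deterministic sequence only if both agents can compute something that the hypotheses of neither can predict. This fails once one agent's hypotheses can simulate the other agent. The authors also ask whether the frequencies of BRIA play converge to mixed Nash or correlated equilibria.

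We show that both matters turn on the existence of key agreement. Our agents satisfy the unmodified BRIA criterion. They have independent coins and communicate only in public. Section 2 gives the model, and Section 3 explains why secrets matter.

In Section 4, we show that key agreement yields a folk theorem without a shared coin. The agents need not know each other's hypotheses, and they remain BRIAs against every opponent.

Section 5 contains our main result, the converse. Without key agreement, a single pair of hypothesis classes forces all polynomial-time BRIAs to approach Nash equilibrium. This holds however the agents choose, estimate, test and communicate.

That result uses rapidly growing deliberation times and slightly superpolynomial hypotheses. In Section 6, we remove both features for a narrower class of agents. This requires a different argument, because tests can then be too rare for the known tools on computational correlation to detect.

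Section 7 discusses related work. The main text explains the ideas of the proofs, and Appendix A gives them in full.

## 2 Setting

### 2.1 Games and learners

Fix a two-player game $\Gamma$ with finite action sets $A_1,A_2$ and rational payoffs $u_i\colon A_1\times A_2\to[0,1]$. Let
$$m_i=\max_{a_i}\min_{a_{-i}}u_i(a_i,a_{-i}).$$
A distribution $\mathbf c\in\Delta(A_1\times A_2)$ is *strictly individually rational* if $u_i(\mathbf c)>m_i$ for both players. We write $\operatorname{conv}\mathrm{NE}$ for the convex hull of the distributions induced by mixed Nash equilibria.

The game is played repeatedly. Round $t$ comes with a *size* $n_t$, which sets the time available for deliberation. A *schedule* is a sequence $n_1<n_2<\cdots$ of positive integers. The schedule $n_t=t$ is the time model of [1]. Letting the decision problem specify the time bound is suggested in an unprinted remark in the arXiv source of [1].

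Each player $i$ has a finite or countable list $\mathbb H_i$ of hypotheses. Round $t$ proceeds as follows.

1. The players exchange public messages. Each may use private coins.
2. Each hypothesis reads the public history and, using its own fresh coins, makes a *bid*. A bid consists of a recommended action and a promise in $[0,1]$. Promises are multiples of $2^{-n_t}$.
3. Each player reads the bids of its first $t$ hypotheses. It chooses an action $a_{i,t}$, an estimate $\alpha_{i,t}\in[0,1]$, and a set of these hypotheses to *test*. It may test only hypotheses that recommend $a_{i,t}$.
4. The actions become public. Player $i$ receives $r_{i,t}=u_i(a_{1,t},a_{2,t})$.

As in both constructions of [1], tests are declared before the reward is known. We write $\hat{\mathbf c}_T$ for the empirical distribution of the first $T$ action profiles.

A *learner* is a probabilistic algorithm for steps 1 and 3 that uses time polynomial in $n_t$. It may keep private memory between rounds. It is not charged for running its hypotheses. For example, the auction of [1] is a learner.

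We use non-uniform computation throughout. Thus a learner may also read a fixed string of polynomial length for each size $n$. Polynomial-time Turing machines are a special case.

A function $g$ is *superpolynomial* if $g(n)/n^k\to\infty$ for every $k$. A list of hypotheses is *$g$-bounded* if, for all large $t$, each of its first $t$ members is computed in round $t$ by a randomized circuit of size at most $g(n_t)$. For superpolynomial $g$, every countable set of polynomial-size hypotheses can be listed in this way, by repeating early members often enough.

### 2.2 The rationality criterion

We recall the criterion of [1], dropping the player's index. Let $h$ be a hypothesis with promises $e_t$. The agent *rejects* $h$ in round $t$ if $e_t>\alpha_t$. The *record* of $h$ is
$$R_T(h)=\sum_{t\le T:\ h\text{ tested in round }t}(r_t-e_t).$$

**Definition 1.** An agent is a *BRIA* for $\mathbb H$ on a given run if the following hold.

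- *No overestimation:* $\limsup_{T}\frac1T\sum_{t\le T}(\alpha_t-r_t)\le0$.
- *Coverage:* for each $h\in\mathbb H$ that is rejected infinitely often, $R_T(h)\to-\infty$ along the rounds $T$ in which $h$ is rejected.

### 2.3 Key agreement

**Definition 2.** *Key agreement exists on* an infinite set $\mathcal N\subseteq\mathbb N$ if there is a two-party protocol of size polynomial in $n$, with independent private coins, in which each party outputs an $n$-bit key and the following hold for $n\in\mathcal N$.

- The keys differ with negligible probability.
- Given the transcript, every polynomial-size circuit family distinguishes the first party's key from a uniform string with only negligible advantage.

*Key agreement* without qualification means $\mathcal N=\mathbb N$. *Infinitely-often (i.o.) key agreement* means key agreement on some infinite $\mathcal N$.

## 3 Cooperation and shared secrets

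Consider the Prisoner's Dilemma in which mutual cooperation pays $0.3$, mutual defection pays $0.2$, and a lone defector receives $0.4$ while the other player receives $0.1$. Suppose that two BRIAs cooperate in almost every round.

One of Player 1's hypotheses always recommends defection and promises $0.35$. She cannot match this promise forever without overestimating. She must therefore make its record fall, which requires testing it in rounds in which Player 2 is unusually likely to defect.

The players could agree on such rounds in public. But another hypothesis can listen to the agreement, promise $0$ in those rounds, and promise $0.35$ in all others. So Player 1 seems to need knowledge about Player 2 that no listener has.

This falls well short of a shared key. Her knowledge may be noisy, and it may concern very few rounds. Moreover, a hypothesis is not just an eavesdropper. Its bids change what the agents do, and hence change what it has to predict. Our converse results have to overcome these difficulties.

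## 4 A folk theorem from key agreement

**Theorem 1.** *Suppose that key agreement exists on $\mathcal N$. Then there is a superpolynomial $g$ such that, for every game and every strictly individually rational $\mathbf c$, there are two learners with the following properties.*

1. *Each is almost surely a BRIA, for every schedule, every list of hypotheses and every opponent.*
2. *When they play each other, $\hat{\mathbf c}_T\to\mathbf c$ almost surely, for every schedule in $\mathcal N$ and all $g$-bounded $\mathbb H_1,\mathbb H_2$.*

Following [1], the learners occasionally run a *probe*, in which one player tries an action and the other minimizes her payoff. A fresh key determines when probes occur. Until a hypothesis has been discredited by probes, the learner matches its promises. This lets the rate of probes go to zero, so the limit is exactly $\mathbf c$.

When matching promises becomes too costly, the learner temporarily follows its highest bidder instead. A hypothesis could exploit this by earning credit during these periods and spending it to disrupt cooperation again. We prevent this by declaring only a small random fraction of those rounds to be tests.

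## 5 Convergence to Nash equilibrium without key agreement

**Theorem 2.** *Suppose that i.o. key agreement does not exist. Fix a game, a superpolynomial $g$, an infinite $\mathcal N$, and a countable set $\mathcal L$ of learners, such as all probabilistic polynomial-time Turing machines. Then there are a schedule in $\mathcal N$ and $g$-bounded lists $\mathbb H_1,\mathbb H_2$ with the following property. For any two learners in $\mathcal L$, almost surely, if they are BRIAs for $\mathbb H_1$ and $\mathbb H_2$, then*
$$\operatorname{dist}(\hat{\mathbf c}_T,\operatorname{conv}\mathrm{NE})\to0.$$
*The lists can be chosen to contain all polynomial-time hypotheses.*

The convex hull cannot be avoided, because the players can use public messages to alternate between equilibria.

For the proof, consider a player's state just before the bids arrive. It determines a *response table*, which says what she would play and test for every possible profile of bids. Without key agreement, there is an efficiently computable summary of the public history given which the two players' tables are nearly independent.

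For each value of the summary, a fixed point theorem gives bids that are correct after their own effects on both players are taken into account. Each hypothesis recommends a best response and promises slightly less than its value. By near-independence, no rule for choosing tests can discredit it. The criterion then forces both players to earn their best-response payoffs.

The two theorems combine into an exact equivalence. Say that two learners have a property *robustly* if there are an infinite $\mathcal N$ and a superpolynomial $g$ such that, for every schedule in $\mathcal N$ and all $g$-bounded lists, both are almost surely BRIAs and the property holds.

**Corollary 3.** *The following are equivalent.*

1. *I.o. key agreement exists.*
2. *In every game, each strictly individually rational $\mathbf c$ is robustly the almost sure limit of some pair of learners.*
3. *Some pair of learners robustly converges to mutual cooperation in the Prisoner's Dilemma.*
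4. *In some game, some pair of learners robustly has positive probability of failing to approach $\operatorname{conv}\mathrm{NE}$.*

*Proof.* Theorem 1 gives $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate. Theorem 2 gives $4\Rightarrow1$. ∎

In particular, a robust departure from Nash equilibrium in one game, however small, implies the full folk theorem in all games.

## 6 Polynomial-size hypotheses and rare tests

The schedule in Theorem 2 may grow very quickly. We now fix $n_t=t$ and allow only polynomial-size hypotheses.

Call a learner *passive* if its messages and actions do not depend on bids, and its decision to test a hypothesis depends on bids only through that hypothesis' current bid. Its estimates are unrestricted. Apart from their shared coin, the agents in the folk theorem of [1] have this form.

**Theorem 4.** *Let $n_t=t$. Let $\mathbf a$ be a strictly individually rational pure profile that is not a Nash equilibrium. Consider the following statement.*

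> $(*)$ *There are two passive learners and a $\gamma>0$ such that the expected number of rounds $t\le T$ in which they do not play $\mathbf a$ is $O(T^{1-\gamma})$, and each is almost surely a BRIA for every finite list of polynomial-size hypotheses.*

*Key agreement implies $(*)$, and $(*)$ implies i.o. key agreement.*

Here a hypothesis has to make high promises in nearly all of $T$ rounds, while a single unfavorable test may leave its record lower than before. An eavesdropper with small constant error, or even error $T^{-\gamma}$, is not accurate enough.

We combine a constant number of eavesdroppers. Each looks for the unfavorable tests that its predecessors missed. It would not work to abstain whenever one raises an alarm, since this could also remove the favorable tests that pay for the remaining errors. Instead, each alarm multiplies the probability of making the high promise by a small power of $1/T$. This suppresses the detected unfavorable tests while limiting how much the undetected ones gain in relative weight.

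## 7 Related work

**Bounded inductive rationality.** The criterion, the auction and the use of hidden punishments as tests are due to [1]. Theorem 1 removes the shared coin from their folk theorem, attains the limit exactly, and makes the agents BRIAs against all opponents. The converse in [1] bounds payoffs from below by pure maximin values. To our knowledge, no earlier result derives a cryptographic primitive from the BRIA criterion.

**Computational correlation.** The closest technical work is by Haitner, Nissim, Omri, Shaltiel and Silbak [3]. They show that a protocol with single-bit outputs either implies i.o. key agreement or looks uncorrelated up to any constant error. Our Lemma 5 adapts their argument to finite outputs. They leave smaller errors open. Theorem 4 does not settle that question, but it obtains the control over rare events that the BRIA criterion requires. Its reweighting is in the spirit of boosting [4]. We also use Maurer's idea of advantage distillation [5].

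**Learning Nash equilibrium.** Kalai and Lehrer [6] obtain convergence for Bayesian players whose priors contain a grain of truth. Reflective oracles provide such priors through a fixed point, at the cost of computability [7, 8]. Kakade and Foster [9] obtain convergence to $\operatorname{conv}\mathrm{NE}$ when players best respond to a common calibrated forecast. Our fixed point step follows the idea of reflective oracles. The difference is that our hypotheses have bounded size and face arbitrary learners, including ones designed to defeat them.

**Cryptography in games.** Dodis, Halevi and Rabin [10] replace the mediator of a correlated equilibrium by a cryptographic protocol. Hubáček, Nielsen and Rosen [11] study the assumptions that this requires. Correlated equilibria never use strictly dominated actions, whereas our outcomes may. Gossner [12] and Halpern, Pass and Seeman [13] use public-key cryptography to coordinate punishments in repeated games. Their players are deterred by future losses, whereas the BRIA criterion is myopic.

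**Program equilibrium.** Programs that read each other's source code can cooperate in the one-shot Prisoner's Dilemma [14, 15]. There, cooperation rests on the players being predictable to each other. Corollary 3 shows that for BRIAs it also requires them to be unpredictable to a listener.

## 8 Conclusion

We have shown that robust departures from Nash equilibrium, robust cooperation in the Prisoner's Dilemma and the full folk theorem for BRIAs are all equivalent to infinitely-often key agreement. Since key agreement has no black-box construction from one-way permutations [16], this is a substantial assumption.

Three questions remain open. Does Theorem 2 hold for the schedule $n_t=t$ and polynomial-size hypotheses? Theorem 4 covers only passive learners that approach a pure profile at a polynomial rate. Does cooperation under all schedules imply key agreement on all input lengths? Do the equivalences hold for uniform computation?

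## A Proofs

### A.1 Known results and conventions

We use two amplification theorems. Their reductions work at each $n$ separately, so they apply to any infinite $\mathcal N$.

**Weak key agreement** ([17]; see also [3, Sect. 1]). Suppose that a polynomial-size protocol gives each party a bit, and that the bits agree with probability at least $0.99$ for all large $n\in\mathcal N$. Suppose that every polynomial-size circuit family guesses the first party's bit from the transcript with probability at most $0.51$ for all large $n\in\mathcal N$. Then key agreement exists on $\mathcal N$.

**XOR lemma** ([18]). Let $(\tau_n,b_n)$ be a jointly distributed polynomial-length string and bit, and let $\epsilon\ge1/\mathrm{poly}(n)$. Suppose that every polynomial-size family errs in guessing $b_n$ from $\tau_n$ with probability at least $\epsilon$ for all large $n\in\mathcal N$. Given $m\le\mathrm{poly}(n)$ independent copies of the string, every polynomial-size family then guesses the XOR of the bits with probability at most $\frac12+(1-2\epsilon)^m+o(1)$ on $\mathcal N$.

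We often *condition* a protocol on an event that the parties can announce and that has probability at least $1/\mathrm{poly}(n)$. This means running polynomially many independent trials and using the first in which the event occurs. The failure probability is negligible. The other trials do not help an eavesdropper, since they are independent of the chosen one and can be fixed in her circuit.

Circuits sample real probabilities to $n$ bits of precision. We suppress the negligible errors that this causes.

Finally, by Azuma's inequality and the Borel–Cantelli lemma, a sum of $T$ bounded martingale differences is almost surely $O(T^{2/3})$. We call this the *martingale bound*.

### A.2 Proof of Theorem 1

**1. The construction.** For every $k$, circuits of size $n^k$ have distinguishing advantage at most $n^{-2}$ against the key for all large $n\in\mathcal N$. Hence this also holds for size $n^{k(n)}$, for some $k(n)\to\infty$. Let $g(n)=n^{k(n)/2}$.

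Choose rational $v_i$ with $m_i<v_i<u_i(\mathbf c)$. Put
$$\lambda_t=\lceil\log_2(t+1)\rceil,\qquad \delta_t=\lambda_t^{-1},\qquad p_t=\lambda_t^{-3}.$$

We describe learner $i$. Its $k$-th hypothesis is *live* in round $t$ if $k\le\lambda_t$ and its record so far exceeds $-\lambda_t$. The *leader* is the first live hypothesis with the highest promise, and $e_t$ is that promise. If no hypothesis is live, we set $e_t=0$, use a fixed recommendation, and test nothing.

A round is *joint* if both players announce that they are willing, and *solo* otherwise. Call a test in a joint round *faulty* if its reward exceeds $m_i$. Learner $i$ is *willing* in round $t$ if

- its total overestimation in earlier joint rounds is at most $t/\lambda_t$, and
- it has had at most $\sqrt t$ faulty tests.

In a solo round, it follows the leader and estimates $e_t$. It tests the leader with probability $p_t$, using a fresh private coin.

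In a joint round, the players run key agreement. Malformed messages are replaced by defaults. The learner uses its key to sample an action profile, and plays its own part:

- With probability $1-\delta_t$, the profile is drawn from $\mathbf c$.
- With probability $\delta_t$, a *probe* $(j,a)$ is drawn uniformly from the pairs with $j\in\{1,2\}$ and $a\in A_j$. In the profile, $j$ plays $a$ and the other player plays a fixed action minimizing $j$'s payoff.

The learner estimates $\max(v_i,e_t)$. It tests the leader exactly when $e_t>v_i$ and the probe is $(i,a)$, where $a$ is the leader's recommendation.

**2. Coverage.** The estimate is at least the promise of every live hypothesis, and only live hypotheses are tested. So if the $k$-th hypothesis is rejected in a round with $\lambda_t\ge k$, its record is at most $-\lambda_t$. This tends to $-\infty$.

**3. No overestimation.** By the willingness rule, joint rounds up to $T$ contribute at most $1+\max_{t\le T}t/\lambda_t=o(T)$.

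At most $\lambda_T$ hypotheses have been tested by time $T$, and each has record at least $-\lambda_T-1$. Thus
$$\sum_hR_T(h)\ge-\lambda_T(\lambda_T+1).\tag{1}$$
Tests in joint rounds add at most $\sqrt T+1$ to this sum, because only faulty ones contribute positively. So the sum of $e_t-r_{i,t}$ over tests in solo rounds is at most $O(\sqrt T)$.

The test coin is independent of the current reward. The martingale bound therefore gives
$$\sum_{t\le T\text{ solo}}p_t(e_t-r_{i,t})\le O(T^{2/3})$$
almost surely. Consequently,
$$\sum_{t\le T\text{ solo}}(e_t-r_{i,t})\le O(T^{2/3}/p_T)+\sum_{t\le T}(p_t/p_T-1)=o(T).$$
For the last step, the rounds $t\le T/\lambda_T^4$ contribute at most $T/\lambda_T$, and $p_t/p_T\to1$ uniformly on the remaining rounds. This proves the first claim.

**4. Convergence.** Now let the two learners play each other, with a schedule in $\mathcal N$ and $g$-bounded lists. Almost surely their keys differ only finitely often. Hence there are only finitely many faulty tests.

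Almost surely there are $O(T/\lambda_T^3)$ tests in solo rounds up to $T$. Every non-faulty test in a joint round lowers a record by at least $v_i-m_i$. By (1), there are thus $O(T/\lambda_T^3)$ tests in joint rounds.

Let $I_t$ indicate that round $t$ is joint and $e_t>v_i$. Let $J_t$ indicate that it is joint and the leader is tested. Condition on everything that happened before round $t$. This fixes the live hypotheses and whether the round is joint.

For large $t$, a circuit of size $n_tg(n_t)+\mathrm{poly}(n_t)$ computes $J_t$ from the new transcript and key. The bids and $I_t$ depend only on the transcript and the hypotheses' coins. Replacing the key by a uniform string shows that
$$\mathbb E\Big[J_t-\frac{\delta_t I_t}{|A_1|+|A_2|}\ \Big|\ \text{past}\Big]=O(n_t^{-2}).$$
By the martingale bound,
$$\delta_T\sum_{t\le T}I_t=O\Big(\sum_{t\le T}J_t+T^{2/3}\Big).\tag{2}$$
Hence $\sum_{t\le T}I_t=O(T/\lambda_T^2)$.

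In a joint round, $\alpha_{i,t}-r_{i,t}\le I_t+v_i-r_{i,t}$. For large $t$, the conditional mean of $v_i-r_{i,t}$ in such a round is negative. The total overestimation in joint rounds is therefore almost surely at most $O(T/\lambda_T^2)$.

It follows that both learners are willing in all sufficiently late rounds. In those rounds, the conditional distribution of the action profile tends to $\mathbf c$. The martingale bound gives $\hat{\mathbf c}_T\to\mathbf c$. ∎

### A.3 A lemma about public summaries

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Consider a polynomial-size protocol whose parties output $X$ and $Y$ in fixed finite sets $\mathcal X$ and $\mathcal Y$.

A *summary* $W$ is a polynomial-size circuit family that maps transcripts to a fixed finite set. A summary $W'$ *refines* $W$ if $W$ is a fixed function of $W'$. Let $\operatorname{dep}_n(W)$ be the total variation distance between two laws: that of $(X,Y,W)$, and the one that has the same $(X,W)$ and $(Y,W)$ marginals but makes $X$ and $Y$ independent given $W$.

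**Lemma 5.** *Suppose that i.o. key agreement does not exist. For every $\rho>0$, there is a summary all of whose refinements $W$ satisfy $\lim_{\mathcal U}\operatorname{dep}_n(W)<\rho$.*

*Proof.* We follow the strategy of [3]. Probabilities in this proof are limits along $\mathcal U$.

Let $p_W$ be the conditional law of $(X,Y)$ given $W$, viewed as a random vector. Put $\Phi(W)=\mathbb E\|p_W\|_2^2$, and let $\Phi^*\le1$ be its supremum over all summaries. If $W'$ refines $W$, then
$$\mathbb E\|p_{W'}-p_W\|_2^2=\Phi(W')-\Phi(W).\tag{3}$$

Suppose that the lemma fails. Then there are summaries $W_k$ with $\Phi(W_k)\ge\Phi^*-k^{-2}$ and dependence at least $\rho$. Pass to a subsequence along which the law of $p_{W_k}$ converges weakly. The dependence is the expectation of a continuous function of $p_{W_k}$ that vanishes on product distributions. So the support of the weak limit contains a non-product distribution $p^*$.

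Fix $\delta>0$. The public events $\{\|p_{W_k}-p^*\|_2<\delta\}$ have probability bounded away from zero for large $k$. Choose one of them, $S$, with $1/k\le\delta\Pr(S)$. For any event $E$ decided from the transcript by a polynomial-size family, apply (3) to $(W_k,\mathbb 1_E)$. This gives, for every $z\in\mathcal X\times\mathcal Y$,
$$\big|\Pr(E,(X,Y)=z\mid S)-p^*(z)\Pr(E\mid S)\big|\le2\delta.$$
Thus, given $S$, replacing $(X,Y)$ by a sample of $p^*$ independent of the transcript changes the acceptance probability of any polynomial-size distinguisher by at most $2\delta|\mathcal X||\mathcal Y|$.

Since $p^*$ is not a product, there are $x\ne x'$ and $y\ne y'$ with
$$p^*(x,y)\,p^*(x',y')>p^*(x,y')\,p^*(x',y).$$
Run $2m$ independent copies of the protocol, each conditioned on $S$. The first party accepts if her outputs form the string $x^m(x')^m$ or $(x')^mx^m$. Her bit says which. The second party does the same with $y$ and $y'$.

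Suppose first that the outputs are independent samples of $p^*$. Then both parties accept with a positive probability that does not depend on $\delta$. Given that they do, the first bit is uniform and independent of the transcripts. For large $m$, the bits then agree with probability at least $0.999$. Fix such an $m$.

By a hybrid argument, the real outputs change each relevant probability by at most $4m\delta|\mathcal X||\mathcal Y|$. Take $\delta$ small and condition on both parties accepting. The bits then agree with limiting probability above $0.99$, and every polynomial-size family guesses the first bit with limiting probability below $0.51$.

For each $j$, apply this to the best circuits of size $n^j$. The set of $n$ at which both bounds hold belongs to $\mathcal U$. Choose an increasing sequence whose $j$-th term lies in the first $j$ of these sets. We have weak key agreement on this sequence, a contradiction. ∎

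### A.4 Proof of Theorem 2

Choose $\mathcal U$ to contain $\mathcal N$. Enumerate the pairs of learners in $\mathcal L$ by $\ell=1,2,\dots$, repeating pairs if necessary. Fix a map $k\mapsto\ell(k)\le k$ that takes each value infinitely often. Player $i$'s hypothesis $h_{i,k}$ will be aimed at pair $\ell(k)$. It promises $0$ before round $k$.

**1. Choosing the next size.** Suppose that the sizes and the hypotheses' circuits are fixed for all rounds before $t$. In round $t$, our hypotheses will use only promises that are multiples of $2^{-t}$.

For each $\ell\le t$ and $n>n_{t-1}$, define the following protocol. Party $i$ simulates learner $i$ of pair $\ell$, together with its hypotheses, through round $t-1$. The parties then simulate the messages of round $t$ at size $n$. Party $i$ draws its remaining coins for the round and outputs
$$X_i=(P_i,\Psi_i).$$
Here $P_i$ is its complete view of the earlier rounds. The table $\Psi_i$ gives its action and tests for every profile of bids by $h_{i,1},\dots,h_{i,t}$.

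Since $t$ and the earlier rounds are fixed, the range of $X_i$ is finite and independent of $n$. The protocol has size polynomial in $n$, and its transcript is the public history.

Apply Lemma 5 with $\rho=2^{-t}$ to each of these $t$ protocols. Let $W$ combine the resulting summaries with a constant-length prefix of the transcript that contains the earlier rounds for all $t$ pairs. Transcripts are padded or truncated when a circuit reads them.

Choose $n_t\in\mathcal N$, larger than $n_{t-1}$, such that $\operatorname{dep}_{n_t}(W)\le2^{-t}$ for all $t$ protocols. The set of such sizes belongs to $\mathcal U$. We may therefore also require $g(n_t)$ to exceed the size of $W$ plus that of the lookup tables below, whose size does not depend on $n_t$.

Let $Q^\ell$ be the law, from the definition of $\operatorname{dep}_{n_t}$, under which $X_1$ and $X_2$ are independent given $W$.

**2. Choosing the bids.** Fix a value $w$ of $W$. If it has probability zero under $Q^\ell$, choose any product law for $Q^\ell(\cdot\mid w)$.

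Suppose that the hypotheses draw their bids independently from distributions $\beta=(\beta_{i,k})_{i\le2,\,k\le t}$. Together with $Q^\ell(\cdot\mid w)$, this determines a distribution $\sigma_i^\ell$ of player $i$'s action. It depends continuously on $\beta$. Put
$$v_i^\ell=\max_{a\in A_i}u_i(a,\sigma^\ell_{-i}).$$

For $\ell=\ell(k)$, call a bid $(a,e)$ *admissible* for $h_{i,k}$ if $a$ attains this maximum and
$$e\ge v_i^\ell-\frac2k,\qquad\text{and}\qquad e\le v_i^\ell-\frac1k\ \text{ or }\ e=0.\tag{4}$$
Admissible bids exist, because $2^{-t}\le1/k$. For each bid, admissibility is a closed condition on $\beta$.

Map $\beta$ to the set of all profiles of distributions supported on admissible bids. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $\beta(w)$.

In round $t$, hypothesis $h_{i,k}$ computes $W$ and samples from $\beta_{i,k}(W)$. We round these distributions without enlarging their supports, with total error at most $2^{-t}$. This completes the construction.

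Now fix a pair $\ell$ and drop it from the notation. Write $\sigma_{i,t}$ and $v_{i,t}$ for the values at the fixed point selected in round $t$. The *ideal experiment* for round $t\ge\ell$ draws $(X_1,X_2,W)$ from $Q^\ell$ and the bids from $\beta(W)$. It is within total variation distance $2^{1-t}$ of the real one.

In the ideal experiment, given $W$, the opponent's action has law $\sigma_{-i,t}$. It is independent of player $i$'s past view, bids, action and tests.

**3. The records are bounded below.** Fix $i$ and $k$ with $\ell(k)=\ell$. Let $D_t\in[-1,1]$ be the change in the record of $h_{i,k}$ in round $t\ge k$. In the ideal experiment, condition on $W$, on $X_i$ and on player $i$'s bids.

If the hypothesis is not tested, or promises $0$, then $D_t\ge0$. Otherwise, (4) shows that $D_t$ has conditional mean at least $1/k$. Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$, the conditional mean of $\exp(-D_t/k)$ is at most $1$ in both cases.

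Fix $s\ge k$. Let
$$L_t=\exp\Big(-\frac1k\sum_{j=s}^tD_j\Big),$$
stopped when it first exceeds $s$. The value $L_{t-1}$ is a function of $P_i$. So the increment $L_t-L_{t-1}$ has nonpositive mean in the ideal experiment. Its absolute value is at most $2s$, so its real mean is at most $4s\,2^{1-t}$.

For large $s$, it follows that $\mathbb EL_t\le2$ for all $t$. Hence $L_t$ ever exceeds $s$ with probability at most $2/s$. A record that is unbounded below makes this happen for every $s$. Therefore the record is almost surely bounded below.

**4. Convergence.** Let $\sigma_t=\sigma_{1,t}\otimes\sigma_{2,t}$. For a profile $\mathbf a$, put
$$\xi_t=\mathbb 1[(a_{1,t},a_{2,t})=\mathbf a]-\sigma_t(\mathbf a).$$
Let $\mathcal F_t$ be generated by the public history through round $t$. In the ideal experiment, $\xi_t$ has mean zero given $W$. Since $W$ determines the earlier public history,
$$\mathbb E\,\big|\mathbb E[\xi_t\mid\mathcal F_{t-1}]\big|\le2^{2-t}.$$
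This is summable. By the martingale bound, almost surely
$$\hat{\mathbf c}_T-\frac1T\sum_{t=\ell}^T\sigma_t\to0.\tag{5}$$

Consider a run on which these almost sure statements hold and both learners are BRIAs. By coverage and step 3, each $h_{i,k}$ with $\ell(k)=\ell$ is rejected only finitely often. By (4), eventually $\alpha_{i,t}\ge v_{i,t}-2/k$. There are arbitrarily large such $k$. No overestimation and (5) now give
$$\limsup_T\frac1T\sum_{t=\ell}^T\ \sum_{i=1,2}\big(v_{i,t}-u_i(\sigma_t)\big)\le0.$$

The inner sum is a nonnegative continuous function of $\sigma_t$ that vanishes exactly at Nash equilibria. By compactness, the average distance from $\sigma_t$ to the set of Nash equilibria tends to zero. With (5), this proves convergence.

Finally, to include all polynomial-time hypotheses, interleave them with the $h_{i,k}$. In step 1, treat those that are read in round $t$ as part of the learner. There are finitely many, so the protocols still have size polynomial in $n$. Choose $n_t$ large enough that these hypotheses also have size at most $g(n_t)$. Nothing else changes. ∎

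### A.5 A lemma about rare coincidences

**Lemma 6.** *Suppose that i.o. key agreement does not exist. Let $\eta=n^{-\kappa}$ for a constant $\kappa>0$, and let $1/n\le f\le\eta$. Suppose that a polynomial-size protocol gives its parties bits $F$ and $G$ with $\Pr(F=1)\le f$ and $\Pr(G=1)\le\eta^5$. Then there is an event $S$, decided from the transcript by a polynomial-size family, such that for all large $n$,*
$$\Pr(S)\le3\eta,\qquad \Pr(F=G=1,\ \text{not }S)\le\eta f.$$

*Proof.* Let $p=\Pr(F=G=1)$. For those $n$ with $p\le\eta f$, take $S$ empty.

For the other $n$, the first party accepts with probability $1$ if $F=1$ and with probability $p/\eta^3\le\eta^2$ if $F=0$. The second accepts with probability $1$ if $G=1$ and with probability $\eta^3$ if $G=0$. The probabilities of each output together with acceptance by both are as follows.

| $(F,G)$ | Probability |
|---|---|
| $(1,1)$ | $p$ |
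| $(0,0)$ | $(1-o(1))\,p$ |
| $(1,0)$ | at most $f\eta^3\le\eta^2p$ |
| $(0,1)$ | at most $\eta^5p/\eta^3=\eta^2p$ |

Since $p\ge1/\mathrm{poly}(n)$, we can condition on both parties accepting. The bits then differ with probability at most $2\eta^2$. For large $n$, each of the two agreeing outcomes has probability at least $1/3$.

We claim that, for some $j$ and all large such $n$, a circuit of size $n^j$ guesses $F$ from the conditioned transcript with error at most $\eta/4$. Otherwise, choose an increasing sequence whose $j$-th term is an $n$ at which size $n^j$ fails. On this sequence, every polynomial-size family eventually has error above $\eta/4$.

Let each party take the XOR of its bits from $\lceil\eta^{-3/2}\rceil$ independent copies. The results differ with probability $O(\eta^{1/2})$. By the XOR lemma, they can be guessed only with probability $\frac12+o(1)$. This is weak key agreement on an infinite set, which proves the claim.

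Let $S$ be the event that the circuit guesses $1$. Given $(F,G)$, acceptance is independent of the transcript. So in the original protocol,
$$\Pr(S\mid F=G=0)\le\eta,\qquad\Pr(\text{not }S\mid F=G=1)\le\eta.$$
Thus $\Pr(S)\le\eta+f+\eta^5\le3\eta$, and the second probability in the lemma is at most $\eta p\le\eta f$. ∎

### A.6 Proof of Theorem 4

**1. Key agreement implies $(*)$.** Modify the learners of Appendix A.2, with $\mathbf c$ concentrated on $\mathbf a$. Every round is joint, and $\delta_t=t^{-1/10}$. In a probe $(i,a)$, learner $i$ tests every hypothesis that it reads, that recommends $a$ and that promises more than $v_i$. Estimates are as before. These learners are passive, and they depart from $\mathbf a$ in $O(T^{9/10})$ expected rounds.

A hypothesis rejected in a late round $t$ is not live, so its record after that round is at most $1-\lambda_t$. This gives coverage.

Almost surely only finitely many tests are faulty. So leaders are tested $O(\lambda_T^2)$ times up to $T$. Equation (2) holds as before, and shows that the estimate exceeds $v_i$ in only $O(T^{2/3+1/10})$ rounds. The average reward tends to $u_i(\mathbf a)>v_i$. This gives no overestimation.

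**2. Setup for the converse.** Assume $(*)$, with $\gamma<1$, and suppose that i.o. key agreement does not exist. Write $\mathbf a=(a_1,a_2)$. Without loss of generality, there are an action $d$ and a dyadic number $e$ with
$$u_1(\mathbf a)<e<u_1(d,a_2).$$
Put $\Delta=u_1(d,a_2)-e$. We construct a single hypothesis for Player 1.

Let $F_t$ indicate that she would test this hypothesis in round $t$ if it bid $(d,e)$. Let $G_t$ indicate that Player 2 does not play $a_2$. By passivity, these variables and the public history do not depend on the actual bids. A test of the bid $(d,e)$ gains $\Delta$ if $G_t=0$ and loses at most $1$ if $G_t=1$.

Fix a large $T$ and consider the block of rounds $\sqrt T<t\le T$. Put $\eta=T^{-\gamma/6}$. Let $\theta$ be the largest power of $1/2$ that is at most $\eta^{1/4}$. Let $J=\lceil48/\gamma\rceil$, so that $\theta^J\le T^{-2}$.

**3. Reweighting.** We define weights $w_t^j\in[0,1]$ for $j=0,\dots,J$. Each is computed from the public history before the bids of round $t$, by a circuit of size polynomial in $T$. Let $w_t^0=1$ in the block and $w_t^0=0$ outside it. Given $w^j$, put
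$$M_j(s)=\sum_{t\le s}F_tw_t^j,\qquad B_j(s)=\sum_{t\le s}F_tG_tw_t^j,\qquad \varphi_t=\frac{F_tw_t^j}{1+M_j(t)}.$$
Player 1 can compute $\varphi_t$ efficiently. On every run, $\sum_{t\le T}\varphi_t\le\ln(1+T)$.

Consider the following protocol, with parameter $n=T$. The parties publicly choose $t\le T$ uniformly at random. They simulate play through round $t$, without announcing the actions of that round. The first party outputs $1$ with probability $\varphi_t$. The second outputs $G_t$.

Lemma 6 applies with $f=\ln(1+T)/T$. It gives public alarms $S_t\in\{0,1\}$ with
$$\mathbb E\sum_{t\le T}S_t\le3\eta T,\qquad \mathbb E\sum_{t\le T}\varphi_tG_t(1-S_t)\le\eta\ln(1+T).\tag{6}$$
Set $w_t^{j+1}=w_t^j\,\theta^{S_t}$. Since $J$ is constant, all circuits have size bounded by one fixed polynomial in $T$.

By Markov's inequality, with probability $1-o(1)$, the second sum in (6) is at most $\theta^2$ in all $J$ steps. On this event, for all $s\le T$ and $j<J$,
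$$B_{j+1}(s)\le\theta B_j(s)+\theta^2\big(1+M_j(s)\big),\qquad 1+M_{j+1}(s)\ge\theta\big(1+M_j(s)\big).$$
Induction gives $B_j(s)\le j\theta(1+M_j(s))+\theta^jT$. With $\rho=(J+1)\theta=T^{-\Omega(1)}$, we obtain
$$B_J(s)\le\rho\big(1+M_J(s)\big)\qquad\text{for all }s\le T.\tag{7}$$

**4. The hypothesis on one block.** In round $t$ of the block, the hypothesis bids $(d,e)$ with probability $w_t^J$ and promises $0$ otherwise. Tests of a zero promise cannot lower its record.

Condition on the learners' coins, and suppose that (7) holds. Let $K(s)$ count the tests of $(d,e)$ in the block up to round $s$, and let $K'(s)$ count those with $G_t=1$. These are sums of independent Bernoulli variables, with means $M_J(s)$ and $B_J(s)$. The record has changed by at least $\Delta K(s)-2K'(s)$ since the start of the block.

First consider the rounds with $M_J(s)\le\rho^{-1/2}$. By (7), the probability of any test with $G_t=1$ in these rounds is at most $\rho(1+\rho^{-1/2})=o(1)$.

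For each later $s$, Chernoff bounds and (7) give
$$K(s)\ge M_J(s)/2,\qquad K'(s)\le\Delta M_J(s)/4,$$
except with probability $\exp(-\Omega(\rho^{-1/2}))$. A union bound over $s\le T$ shows that, with probability $1-o(1)$, the record never falls below its value at the start of the block.

The hypothesis promises $e$ in every round of the block that has no alarm. By (6), $(*)$ and Markov's inequality, with probability $1-o(1)$, it promises $e$ and the profile $\mathbf a$ is played in all but $o(T)$ of the first $T$ rounds.

**5. Combining the blocks.** Choose horizons $T_1<T_2<\cdots$ so that their blocks are disjoint and the failure probabilities are summable. Let the hypothesis act as above on each block and promise $0$ elsewhere. Since $t>\sqrt T$ within a block, its size is polynomial in $t$.

By the Borel–Cantelli lemma, almost surely only finitely many blocks fail. So its record is bounded below. By coverage, it is rejected only finitely often. But then
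$$\frac1{T_k}\sum_{t\le T_k}(\alpha_{1,t}-r_{1,t})\ge e-u_1(\mathbf a)-o(1),$$
which contradicts no overestimation. ∎
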